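\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bt}{\mathcal{T}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Sgn}{\operatorname{Sgn}}
\newcommand{\dsafe}{d_{\mathrm{safe}}}
\newcommand{\dtrig}{d_{\mathrm{trig}}}
\newcommand{\drange}{d_{\mathrm{range}}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Memoryless Deterministic Algorithm for Bearing-Only Navigation of a Dubins Car in Mazes with Room to Turn}
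\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a static relay feedback that brings a Dubins car to a target hidden arbitrarily deep in an unknown maze with finitely many obstacles. Its inputs are the current target bearing and, near an obstacle, the current clearance and its rate. It uses no counter, clock, random choice, compass, position or range to the target. Nearest obstacle points must be unique within a margin that is wide compared with the turning radius. The start and the target must be clear of the obstacles and not separated by them, and sliding on repulsive switching surfaces is excluded. The path length exceeds the initial distance by a term at most quadratic in the perimeters of the enlarged obstacles. The same law brings the car near a slowly moving target under small, slowly varying bearing errors.
\end{abstract}

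\section{Introduction}
Following the work of Matveev, Hoy and Savkin on animal-like reflexes \cite{MHS11,MHS13}, we consider a vehicle that must reach a target in an unknown maze and senses only the direction in which the target lies. Let $\beta$ be the target bearing, $d$ the distance to the nearest obstacle, and $v$ the speed. We study the following rules:
\begin{enumerate}[{\bf s.1)}]
\item Far from the obstacles, turn to the target and keep heading to it;
\item Near an obstacle,
\begin{enumerate}
\item turn left if $\dot d>v\,k(d)\cos\beta$;
\item turn right if $\dot d<v\,k(d)\cos\beta$.
\end{enumerate}
\end{enumerate}
Here $k(\cdot)$ is a fixed gain, for instance a linear function, that vanishes at the safety margin. The vehicle is a Dubins car: its speed is constant and its turning radius is at least $R$. We prove that these rules solve every solvable maze that leaves enough room to turn, provided the start and the target are clear of the walls and of each other.

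The strategy of \cite{MHS11,MHS13} has two ingredients that are not reflexes. Its bearing angle includes all the full turns made so far, so the controller keeps an unbounded counter. To reach a target deep inside the maze, it also tosses a coin at each encounter with the wall. Arrival with probability $1$ is established there for a single obstacle, and the argument gives only an exponential bound on the mean number of maneuvers. The rules s.1), s.2) need neither the counter nor the coin. They also admit any number of obstacles and obey a quadratic time bound.

The reason is that the clearance can serve as memory. The unmeasured range $h$ to the target satisfies $\dot h=-v\cos\beta$. So in the sliding regime created by s.2), the quantity $h+\int dd/k(d)$ is constant. The vehicle drifts towards the wall while it recedes from the target, and drifts back as it regains the lost range. It is released only after the whole loss has been made up. The integral diverges at the safety margin, so a layer of fixed width can record a detour of any size.

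This has a price. We use the values of $\dot d$ and $\cos\beta$, whereas \cite{MHS11} needs only the sign of $\dot d$ and the quadrant of $\beta$. We also require more room: the regular margin of the maze must exceed $35R$ rather than $3R$ or $4R$, and the target must be farther from the walls.

The principle of leaving a wall only when closer to the target than before comes from the Bug family of algorithms; see \cite{LS87,MCT19}. It is used with an intensity sensor in \cite{TL14} and in the hybrid feedback of \cite{SPT23}. These methods store a hit point or a signal level. The Pledge and Angulus algorithms \cite{AD80,LT94} store accumulated angles. For a point robot with a touch sensor and the target direction but no compass, Hemmerling \cite{Hem94} gave an exhaustive search of exponential complexity and showed that periodic behavior cannot succeed. The memoryless law of \cite{AK19} uses the position of the target and treats unknown convex obstacles; its extension \cite{VK18} treats non-convex obstacles from a known catalogue. Closest to our mechanism is the method of Sgorbissa \cite{Sgo19}, where a robot passes through a maze along a level curve deformed by the sensed obstacles. That robot knows its position and is given a reference curve from the start to the goal. Finally, s.2) has the form of the border patrolling law of \cite{MTS11}, with the prescribed rate $\dot d$ made proportional to $\cos\beta$. We know of no earlier static law that is proved to solve mazes from bearing-only data about the target.

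Section~\ref{sec.setup} gives the model and Section~\ref{sec.main} the results. The remaining sections contain the proofs, which do not rely on those of \cite{MHS11}.

\section{Problem Setup and the Navigation Strategy}\label{sec.setup}
The position $\br=(x,y)$ and the heading $\theta$ of the vehicle obey
\begin{equation}\label{eq.car}
\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=u\in[-\overline u,\overline u],\qquad \br(0)=\br_0 ,
\end{equation}
and $R:=v/\overline u$. The obstacles form a nonempty compact set $D$, which need not be connected or simply connected. Let $d(\br)$ be the distance from $\br$ to $D$ and $d(t):=d[\br(t)]$. The vehicle should arrive at the point $\bt$ while keeping $d(t)>\dsafe$. It measures the counterclockwise angle $\beta\in(-\pi,\pi]$ from its heading to the target. If $d\le\drange$, it also measures $d$ and $\dot d$.

The rules s.1), s.2) are expressed by the formula
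\begin{equation}\label{eq.law}
u=\overline u\times
\begin{cases}
\sgn\beta&\text{if } d>\dtrig\quad(\text{mode }\mathfrak A),\\
\sgn S&\text{if } d\le\dtrig\quad(\text{mode }\mathfrak B),
\end{cases}
\qquad S:=\dot d-v\,k(d)\cos\beta .
\end{equation}
The parameters are chosen so that
\begin{equation}\label{eq.tune}
\dsafe\ge10R,\qquad \dtrig=\dsafe+10R .
\end{equation}
The gain is zero for $d\le\dsafe$, is of class $C^1$ on $[\dsafe,\dtrig]$, and satisfies
\begin{equation}\label{eq.gain}
k(\dtrig)=\frac12,\qquad 0<k'(d)\le\frac1{10R}\quad\text{for } \dsafe<d\le\dtrig .
\end{equation}
Examples are $k=(d-\dsafe)/(20R)$ and $k=(d-\dsafe)^2/(200R^2)$.

\begin{remark}
In \eqref{eq.law}, the angle $\beta$ carries no record of full turns, and the mode is determined by the current value of $d$. So the controller has no internal state. Its parameters do not depend on the size or the number of the obstacles.
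\end{remark}

We use Filippov's convexification \cite{Fil88}. Put $\Sgn z:=\{\sgn z\}$ for $z\ne0$ and $\Sgn0:=[-1,1]$. A {\em solution} is a trajectory of \eqref{eq.car} such that for almost all $t$, the ratio $u/\overline u$ lies in $\Sgn\sin\beta$ if $d>\dtrig$, in $\Sgn S$ if $d<\dtrig$, and in the convex hull of these two sets if $d=\dtrig$. The following states are called {\em repulsive}, since the controls on both sides of the discontinuity lead away from it:
\begin{enumerate}[{\bf r.1)}]
\item $d>\dtrig$ and $\beta=\pi$;
\item $d=\dtrig$, $\dot d=0$, the obstacle is on the right, and $0<\beta<\pi/2$;
\item $d=\dtrig$, $\dot d=0$, the obstacle is on the left, and $-\pi<\beta<-\pi/2$.
\end{enumerate}
As in \cite{MHS14}, sliding over repulsive states is disregarded.
\begin{definition}
A {\em motion} is a solution that is in repulsive states only on a set of times of measure zero. Unless stated otherwise, a motion is continued as long as the control objective has not been achieved.
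\end{definition}
We do not assume that the motion is unique or that its switching times are isolated.

The {\em regular margin} $d_\star(D)$ is the supremum of those $\rho$ for which every point with $d(\br)<\rho$ has a unique nearest point in $D$. This is the reach of $D$ in the sense of \cite{Fed59}. It accounts for both the radii of concavities and the widths of passages.
\begin{assumption}\label{as.room}
The maze leaves room to turn: $d_\star(D)>\dtrig+15R$.
\end{assumption}
\begin{assumption}\label{as.range}
The obstacles are sensed throughout mode $\mathfrak B$: $\drange>\dtrig$.
\end{assumption}
For $\dsafe=10R$, these conditions read $d_\star(D)>35R$ and $\drange>20R$.

\section{Main Results}\label{sec.main}
Let $\Omega$ be the connected component of $\{\br:d(\br)>\dtrig\}$ that contains $\br_0$. It is bounded by finitely many Jordan curves $C_i$, which we call the {\em fences}. We denote the length of $C_i$ by $P_i$ and its diameter by $\Delta_i\le P_i/2$. We also put $P:=\max_iP_i$, $h(t):=\|\br(t)-\bt\|$ and $L:=h(0)$.

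\begin{thm}\label{th.main}
Let \eqref{eq.tune}, \eqref{eq.gain} and Assumptions~{\rm\ref{as.room}, \ref{as.range}} hold. Suppose that the target is steady, is not separated from $\br_0$ by $D$, and
\begin{equation}\label{eq.far}
d(\br_0)>\dtrig+2R,\qquad L>2R,\qquad d(\bt)\ge\dtrig+15R .
\end{equation}
Then for any initial heading, a motion under the law \eqref{eq.law} exists. Every motion keeps $d(t)>\dsafe$ and arrives at the target at a time $t_\ast$ such that
\begin{equation}\label{eq.time}
v\,t_\ast\le L+9R+\frac6R\sum_iP_i\Delta_i .
\end{equation}
\end{thm}
Nothing is assumed about how deep in the maze the start and the target lie. Suppose that $d_\star(D)>0$, $\drange>0$, and $\br_0\ne\bt$ are any two points joined by a path that avoids $D$. Then all the hypotheses hold with $\dsafe=10R$ once the speed is small enough. We do not claim that \eqref{eq.time} is optimal: with memory and position data, a point robot can achieve a bound linear in the perimeters \cite{LS87}.

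Now let the target move and the bearing be inexact. By the latter we mean that $\beta$ in \eqref{eq.law} and r.1)--r.3) is the angle from the heading to some unit vector $\be(t)$, the perceived direction to the target.

\begin{thm}\label{th.move}
Let \eqref{eq.tune}, \eqref{eq.gain} and Assumptions~{\rm\ref{as.room}, \ref{as.range}} hold. Let $d(\br_0)>\dtrig+2R$, and let $\bt(0)$ not be separated from $\br_0$ by $D$. Suppose that
\begin{equation}\label{eq.eps}
0\le\varepsilon\le\frac{R}{30P}
\end{equation}
and that the following hold as long as $h(t)>11R$:
\begin{enumerate}[\rm(a)]
\item the speed of the target is at most $\varepsilon v$, and $d[\bt(t)]\ge\dtrig+15R$;
\item the angle between $\be(t)$ and $\bt(t)-\br(t)$ is at most $\varepsilon$, and $\be(\cdot)$ is Lipschitz with the constant $\overline u/10$.
\end{enumerate}
Then every motion comes within the distance $11R$ of the target in time at most $10PL/(vR)$, and keeps $d(t)>\dsafe$ until then.
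\end{thm}
If the bearing is exact, (b) follows from (a). The tolerance \eqref{eq.eps} depends only on the longest fence, and not on the number of obstacles or the distance to be covered.

\begin{remark}\label{rem.sharp}
For the law \eqref{eq.law}, the order of \eqref{eq.eps} is exact. Theorem~\ref{th.move} becomes false if $R/(30P)$ is replaced by $700R/P$, even for a steady target.
\end{remark}

Both theorems rest on a description of a single encounter with an obstacle. A {\em move to the target} (MT) is a maximal piece of the motion with $\beta\equiv0$ and $d\ge\dtrig$ that contains a time when $d>\dtrig$. An {\em avoidance maneuver} (AM) starts when an MT ends on a fence, unless an AM is already in progress. It ends at the first later time $t_e$ such that $d>\dtrig$ on $(t_e-3R/v,t_e]$. Thus an AM may include short stays in mode $\mathfrak A$, possibly infinitely many. We put
\begin{equation}\label{eq.V}
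V:=h+F(d),\qquad
F(d):=\begin{cases}-\displaystyle\int_d^{\dtrig}\frac{dz}{k(z)}&\text{if }\dsafe<d\le\dtrig,\\[2mm]0&\text{if }d>\dtrig.\end{cases}
\end{equation}

\begin{prop}\label{prop.am}
Let the hypotheses of Theorem~{\rm\ref{th.move}} hold, or those of Theorem~{\rm\ref{th.main}}, in which case $\varepsilon:=0$. For an AM that starts on the fence $C_i$, the following claims are true:
\begin{enumerate}[\rm(i)]
\item $\dsafe<d\le\dtrig+3R$ throughout the AM;
\item If $\varepsilon=0$, the function $V$ does not increase;
\item The AM lasts no longer than $7P_i/v$ and ends in $\Omega$ with $\beta=0$;
\item Over the AM, the range $h$ decreases by at least $\frac54R-14\varepsilon P_i\ge\frac34R$.
\end{enumerate}
\end{prop}

\section{Technical Facts Underlying the Proof of Proposition~\ref{prop.am}}\label{sec.tech}
From now on, the units are such that $v=R=\overline u=1$. We write $a:=\dsafe\ge10$ and $b:=\dtrig=a+10$. In the setting of Theorem~\ref{th.main}, $\be$ is the true direction to the target.

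\subsection{Geometrical Preliminaries}
We use the following facts from \cite[Theorem~4.8]{Fed59}. On the set $\{0<d<d_\star(D)\}$, the nearest point $\bxi(\br)\in D$ is a locally Lipschitz function of $\br$, and $d$ has the gradient $\bn(\br)=[\br-\bxi(\br)]/d(\br)$. For $0<\rho<d_\star(D)$, the point $\bxi(\br)+\rho\,\bn(\br)$ has the same nearest point $\bxi(\br)$.

It follows that $\{d=b\}$ is a compact one-dimensional $C^1$-manifold, that is, a finite union of disjoint Jordan curves. Moreover, the map
\begin{equation}\label{eq.collar}
(\bp,d)\mapsto\bp+(d-b)\,\bn(\bp)
\end{equation}
is a locally bi-Lipschitz homeomorphism of $\{d=b\}\times(a,b+4)$ onto the zone $Z:=\{a<d<b+4\}$. Each curve thus has a connected {\em inner collar}, where $d<b$, and a connected {\em outer collar}, where $d>b$. They lie on opposite sides of the curve. The fences are the curves whose outer collars lie in $\Omega$. Let $\btau$ be $\bn$ rotated through $+\pi/2$, so that a vehicle headed along $\btau$ has the obstacle on its left.

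\begin{lem}\label{lem.n}
In $Z$, the field $\bn$ is locally Lipschitz with the constant $1/10$. Furthermore, $P_i>60$, $\varepsilon<10^{-3}$, and the target lies in $\Omega$.
\end{lem}
\begin{proof}
Let $\br\in Z$, $\rho:=b+15$ and $\bc:=\bxi(\br)+\rho\,\bn(\br)$. Since $d(\bc)=\rho$, we have
\[
\rho-\|\br'-\bc\|\le d(\br')\le\|\br'-\bxi(\br)\|\qquad\text{for all }\br',
\]
with equalities at $\br'=\br$. Both $\bc$ and $\bxi(\br)$ are farther than $10$ from $\br$. So wherever the locally Lipschitz field $\bn$ is differentiable, the eigenvalues of the Hessian of $d$ lie in $[-1/10,1/10]$. This proves the first claim. The normal makes a full turn along $C_i$, and so $P_i\ge20\pi$. The bound on $\varepsilon$ now follows from \eqref{eq.eps}.

Take a path from $\br_0$ to $\bt(0)$ that avoids $D$, and replace each of its points with $d<b+1$ by $\bxi+(b+1)\bn$. The result is a path in $\{d>b\}$ with the same ends. Hence $\bt(0)\in\Omega$, and a moving target stays in $\Omega$ by (a).
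\end{proof}

The next lemma shows that a fence can obstruct the way to the target only at points considerably farther from the target than the nearest point of that fence.

\begin{lem}\label{lem.gap}
Let $m$ be the distance from $\bt$ to $C_i$, and let it be attained at $\bp_\ast\in C_i$. Then
\begin{enumerate}[\rm(i)]
\item $m\ge15$ and $\bt=\bp_\ast+m\,\bn(\bp_\ast)$;
\item If $\br\in C_i$, $h=\|\bt-\br\|$ and $\langle\bn(\br),\bt-\br\rangle\le\varepsilon h$, then $h\ge m+13$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The inequality holds since $d(\bt)\ge b+15$. The segment $(\bp_\ast,\bt]$ is normal to $C_i$ and does not meet it. So it lies on the same side of $C_i$ as $\Omega$, which is the side of the outer collar.

(ii) Put $\bc:=\br-20\,\bn(\br)$ and $\rho:=\|\bt-\bc\|$. Since $b\ge20$, we have $d(\bc)=b-20$, and so $\rho\ge35$. In the open disc of radius $20$ about $\bc$, we have $d<b$. This disc misses $C_i$ and meets its inner collar, so $C_i$ separates it from $\bt$. Therefore $m\le\rho-20$. On the other hand,
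\[
\rho^2=h^2+40\langle\bn(\br),\bt-\br\rangle+400\le(h+20\varepsilon)^2+400 .
\]
The function $\sqrt{\rho^2-400}-\rho$ increases with $\rho$. Hence $h-m\ge\sqrt{825}-15-20\varepsilon>13$.
\end{proof}

\subsection{Technical Facts}
While the vehicle is in $Z$, we have $h>11$. So $\|\dot\be\|\le1/10$, by (b) in the setting of Theorem~\ref{th.move} and since $\|\dot\be\|\le1/h$ in that of Theorem~\ref{th.main}. Let $\alpha$ be the counterclockwise angle from $\btau$ to the heading, so that $\dot\br=\btau\cos\alpha-\bn\sin\alpha$. By Lemma~\ref{lem.n}, at almost all times spent in $Z$,
\begin{equation}\label{eq.kin}
\dot d=-\sin\alpha,\qquad\langle\bn,\be\rangle=-\sin(\alpha+\beta),\qquad|\dot\alpha-u|\le0.1,\qquad|\dot\beta+u|\le0.1 .
\end{equation}
The first two relations hold at all such times. The derivative of a Lipschitz function vanishes almost everywhere on each of its level sets. Applying this to $d$ and then to $\alpha$, we get
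\begin{equation}\label{eq.level}
\sin\alpha=0\quad\text{and}\quad|u|\le0.1\qquad\text{for almost all $t$ with } d(t)=b .
\end{equation}
A time is said to be {\em blocked} if $d=b$ and $\langle\bn,\be\rangle\le0$. Lemma~\ref{lem.gap}(ii) applies at every such time.

\begin{lem}\label{lem.slide}
For almost all times when $a<d<b$, $\cos\alpha>0$ and $0<|S|\le1/20$, we have $\dot S\sgn S\le-1/20$.
\end{lem}
\begin{proof}
Differentiation of $S=\langle\bn-k\be,\dot\br\rangle$ gives
\[
\dot S=-u(\cos\alpha+k\sin\beta)+\langle\dot\bn-k'\dot d\,\be-k\dot\be,\dot\br\rangle .
\]
The last term is at most $0.1+0.1+0.05=0.25$ in absolute value. Since $|\sin\alpha|\le|S|+k\le0.55$, we have $\cos\alpha>0.83$ and $\cos\alpha+k\sin\beta>0.33$. It remains to substitute $u=\sgn S$.
\end{proof}

Now we fix an AM that starts at $t_0$ on $C_i$. Then $d(t_0)=b$, $\beta(t_0)=0$ and $\dot d(t_0)\le0$. So $t_0$ is blocked and $\alpha(t_0)\in[0,\pi]$. By the definition of an AM, $d\le b+3$ throughout it.

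\begin{lem}\label{lem.it}
There is $t_1\in[t_0,t_0+3]$ such that $\alpha(t_1)\in[0,1.2]$, and on $(t_0,t_1]$ the vehicle turns right with $b-2\le d<b$ and $S<0$.
\end{lem}
\begin{proof}
If $\alpha(t_0)\le1.2$, we take $t_1:=t_0$. Let $\alpha(t_0)>1.2$. We first show that $d<b$ just after $t_0$. This is clear if $\alpha(t_0)<\pi$.

Let $\alpha(t_0)=\pi$. On a short interval after $t_0$, we have $\cos\alpha<0$ and $|\beta|<\pi/2$, and also $S<0$ whenever $d\le b$. On any subinterval where $d<b$, therefore, $u=-1$ and $\ddot d=-\dot\alpha\cos\alpha<0$. By concavity, such a subinterval cannot have $d=b$ at both ends. So either $d<b$ just after $t_0$, or $d\ge b$ on some $[t_0,t_0+\delta]$.

In the second case, $|\beta|$ has a negative derivative almost everywhere on the set where $d>b$ and $\beta\ne0$. The times with $d=b$ and $\beta<0$ form a null set by \eqref{eq.level}, because both modes prescribe $u=-1$. The times with $d=b$ and $\beta>0$ form a null set by \eqref{eq.level} and r.2). Hence $|\beta|$ does not increase, and $\beta\equiv0$ on $[t_0,t_0+\delta]$. This contradicts the maximality of the MT.

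As long as $d<b$ and $S<0$, the vehicle runs clockwise over a unit circle. So $d\ge b-2$ and $\dot\alpha\le-0.9$. Neither of the two conditions can fail while $\alpha\ge1.2$. Indeed, $\dot d<0$ for $\alpha\in[1.2,\pi)$. If $\alpha\ge5\pi/6$, less than $0.6$ time units have elapsed, so $\cos\beta>0$ and $S<0$. If $1.2\le\alpha<5\pi/6$, then $\sin\alpha>1/2\ge k$ and again $S<0$. Thus $\alpha$ reaches $1.2$ within $(\pi-1.2)/0.9<3$ time units.
\end{proof}

Next we examine what happens after an exit into mode $\mathfrak A$.

\begin{lem}\label{lem.hop}
Suppose that
\begin{equation}\label{eq.exit}
d(t')=b,\qquad-\pi/6\le\alpha(t')\le0,\qquad|\beta(t')|\le\pi/2,
\end{equation}
and $d>b$ on $(t',t'')$, where $t'<t''\le t'+3$. Then on $[t',t'']$, the angle $|\beta|$ does not increase, and $\beta=0$ for $t\ge t'+7/4$. If $d(t'')=b$, then $|\alpha|\le1.2$ on $[t',t'']$ and the time $t''$ is blocked.
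\end{lem}
\begin{proof}
By \eqref{eq.kin}, the vehicle first turns with $u=\sgn\beta$, for at most $\pi/1.8<7/4$ time units. If this turn is completed, then $\beta\equiv0$ afterwards. In this second phase, $|u|\le0.1$ and $|\dot\alpha|\le0.2$, so $\alpha$ changes by at most $0.6$. Now let $d(t'')=b$, which implies $\sin\alpha(t'')\ge0$.

Let $\beta(t')\ge0$. During the turn, $0.9\le\dot\alpha\le1.1$ and so $\alpha<\pi$. At any time $t$ of the turn with $\alpha(t)\ge0$,
\[
0\le d(t)-b=-\int_{t'}^t\sin\alpha\,dt\le\frac{1-\cos(\pi/6)}{0.9}-\frac{1-\cos\alpha(t)}{1.1}.
\]
So $1-\cos\alpha(t)<0.17<1-\cos0.6$. Thus $-\pi/6\le\alpha<0.6$ during the turn, and $|\alpha|\le1.2$ on $[t',t'']$.

Let $\beta(t')<0$. During the turn, $\alpha$ decreases and is negative for $t>t'$. On the entire interval,
\[
-\pi<-\pi/6-1.1\cdot7/4-0.6\le\alpha\le0.6 .
\]
Hence $\alpha(t'')\ge0$, and $t''$ belongs to the second phase. So $\alpha\ge-0.6$ in that phase, and by monotonicity also during the turn.

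In both cases, $\alpha(t'')\in[0,1.2]$ and $\beta(t'')\in[0,\pi/2]$. By \eqref{eq.kin}, $\langle\bn,\be\rangle\le0$ at $t''$.
\end{proof}

Let $J:=[t_1,t_e-3]$, or $J:=[t_1,\infty)$ if the AM never ends. A maximal subinterval of $J$ on which $d>b$ is called a {\em hop}. Its length is at most $3$. A maximal time interval of the AM on which $d<b$ is called a {\em dive}. Let $m(t)$ be the distance from the target to $C_i$. We introduce the functions
\[
Y(t):=V(t)-m(t),\qquad Q(t):=Y(t_0)-\int_{t_0}^t\cos\beta\,dt+F[d(t)] .
\]
They coincide if $\varepsilon=0$. In general, $|\dot h+\cos\beta|\le2\varepsilon$ and $|\dot m|\le\varepsilon$, so
\begin{equation}\label{eq.drift}
|\dot V-\dot Q|\le2\varepsilon,\qquad|Y(t)-Q(t)|\le3\varepsilon(t-t_0).
\end{equation}

\begin{lem}\label{lem.wall}
The following claims hold:
\begin{enumerate}[\rm(i)]
\item $d>a$ and $|\alpha|\le1.2$ on $J$;
\item The relations \eqref{eq.exit} hold at any $t'\in J$ with $d(t')=b$ and $\dot d(t')\ge0$;
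\item $Q$ does not increase during the AM;
\item Any dive consists of a right turn followed by sliding over $S=0$, either of which may be absent. If the turn is present, it starts at a blocked time and lasts less than $5$ time units.
\end{enumerate}
\end{lem}
\begin{proof}
Consider any $t_2\in J$ such that
\begin{equation}\label{eq.boot}
d>a\quad\text{and}\quad|\alpha|<\pi/2\qquad\text{on }[t_1,t_2].
\end{equation}
We prove the claims up to the time $t_2$, and then show that \eqref{eq.boot} never fails.

{\bf Step 1: monotonicity of $Q$.} The right derivative of $Q$ is
\[
q=\begin{cases}
S/k&\text{if }d<b,\\
-\cos\beta+2\min\{\dot d,0\}&\text{if }d=b,\\
-\cos\beta&\text{if }d>b.
\end{cases}
\]
We have $F=\min\{\widetilde F,0\}$, where $\widetilde F$ equals $F$ for $d\le b$ and $2(d-b)$ for $d>b$. So on $[t_1,t_2]$, the function $Q$ is the minimum of two functions with Lipschitz derivatives. Hence $q(t)-Mt$ does not increase for some constant $M$. In particular,
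\begin{equation}\label{eq.bv}
q(t'')-q(t')\le\int_{t'}^{t''}\dot q\,dt\qquad\text{for }t'<t'' .
\end{equation}

By Lemma~\ref{lem.it}, $q(t_1)<0$. Suppose that $q(t'')>0$ for some $t''\le t_2$, and let $t'$ be the supremum of the earlier times with $q\le0$. Since $q$ has no upward jumps, $q(t')\le0$, and $0<q\le0.1$ on some interval $(t',t'+\delta]$. We examine the three possible cases on this interval.
\begin{itemize}
\item If $d>b$, then $\pi/2<|\beta|<\pi$ and $|\beta|$ decreases. So $\dot q<0$.
\item If $d<b$, then $0<S=kq\le1/20$. By Lemma~\ref{lem.slide}, $k\dot q=\dot S-qk'\dot d\le-0.05+0.01<0$.
\item At almost all times with $d=b$, we have $\alpha=0$, $S>0$ and $\pi/2<|\beta|<\pi$. For $\beta>0$, both modes prescribe $u=1$, contrary to \eqref{eq.level}. For $\beta<0$, the state is of the type r.3). So these times form a null set.
\end{itemize}
Now \eqref{eq.bv} gives $q(t'+\delta)\le0$, a contradiction. Thus $q\le0$ on $[t_1,t_2]$.

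{\bf Step 2: exits and hops.} Let $t'\in[t_1,t_2]$, $d(t')=b$ and $\dot d(t')\ge0$. Then $\cos\beta(t')=-q(t')\ge0$. If $\dot d(t')=0$, then $\alpha(t')=0$. If $\dot d(t')>0$, then $t'>t_1$, and just before $t'$ we have $d<b$ and $S=kq\le0$. By continuity, $\dot d(t')\le1/2$. So \eqref{eq.exit} holds in both cases. By Lemma~\ref{lem.hop}, any hop that starts in $[t_1,t_2]$ has $|\alpha|\le1.2$ and ends at a blocked time.

{\bf Step 3: dives.} Consider the part before $t_2$ of a dive that starts at $t'$. On it, $S\le0$ by Lemma~\ref{lem.it} and Step~1. By Lemma~\ref{lem.slide}, $S$ cannot leave zero. So this part is a right turn followed by sliding.

If $t'=t_0$, this time is blocked. If $t'>t_0$ and $\dot d(t')<0$, then $t'$ ends a hop, so it is blocked and $\alpha(t')\le1.2$. If $t'>t_0$ and $\dot d(t')=0$, then $\alpha(t')=0$. In this last case the turn is absent, since it would make $\dot d$ positive.

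During the turn, $\dot\alpha\le-0.9$, and $S\le0$ gives $\alpha\ge-\pi/6$. So the turn lasts at most $(\pi+\pi/6)/0.9<5$ time units, and $|\alpha|\le1.2$ on its part after $t_1$. The turn follows a unit circle, and so $d\ge b-2=a+8$ on it. During sliding, $|\dot d|\le k(d)\le\min\{1/2,(d-a)/10\}$. Hence $|\alpha|\le\pi/6$, and $d-a$ decays no faster than $e^{-t/10}$.

{\bf Step 4: conclusion.} At a time $t>t_1$ with $d=b$, either $\alpha=0$, or $t$ is the right end of a hop or a dive. Together with Steps~2 and~3, this shows that
\[
|\alpha(t)|\le1.2,\qquad d(t)-a\ge8e^{-(t-t_0)/10}\qquad\text{on }[t_1,t_2].
\]
By continuity, there is no first time in $J$ at which \eqref{eq.boot} fails. This proves (i), (ii) and (iv), as well as (iii) on $J$. Before $t_1$, claim (iii) follows from Lemma~\ref{lem.it}. After $t_e-3$, it follows from (ii) and Lemma~\ref{lem.hop}.
\end{proof}

Monotonicity alone is not enough. If $V$ fell below $m$, the vehicle could never return to the fence and would circle the obstacle forever. The next lemma rules this out.

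\begin{lem}\label{lem.floor}
If $t_3\in J$ and $t_3\le t_1+6P_i$, then $Y\ge2$ on $[t_0,t_3]$.
\end{lem}
\begin{proof}
We have $t_3+3\le t_0+7P_i$. So by \eqref{eq.eps} and \eqref{eq.drift}, $|Y-Q|\le0.7$ at all times of the AM up to $t_3+3$. The vehicle stays in the component of $Z$ that contains $C_i$. By Lemma~\ref{lem.gap}(ii), $Y\ge13$ and so $Q\ge12$ at the blocked times of this period, in particular at $t_0$.

Sliding does not change $Q$. So almost every $t\in[t_0,t_3]$ with $\dot Q(t)<0$ falls into one of the following cases.
\begin{itemize}
\item The time $t$ lies in a hop. The hop ends at a blocked time and $Q$ does not increase, so $Q(t)\ge12$.
\item We have $d(t)=b$, $\alpha=0$ and $|u|\le0.1$. Then $\cos\beta=-\dot Q>0$ and $S<0$. Were $\beta<0$, both modes would prescribe $u=-1$. So $\beta\in[0,\pi/2)$, the time $t$ is blocked by \eqref{eq.kin}, and $Q(t)\ge12$.
\item The time $t$ lies in the turn of a dive. Since the blocked start of this turn, the vehicle has been displaced by at most $2$ and the target by at most $5\varepsilon$. By \eqref{eq.gain}, $k\ge0.3$ on $[b-2,b]$. Hence $Y(t)\ge13-2-10\varepsilon-2/0.3>4$ and $Q(t)>3$.
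\end{itemize}
Thus $\dot Q=0$ almost everywhere on the set where $Q<3$. Since $Q$ is absolutely continuous and $Q(t_0)\ge12$, this set is empty. So $Y\ge3-0.7>2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.am}]
Claims (i) and (ii) follow from Lemma~\ref{lem.wall}.

(iii) By \eqref{eq.collar}, $\br=\bp(s)+(d-b)\bn$, where $s$ is the arc length on $C_i$ counted in the direction of $\btau$. Almost everywhere on $J$,
\[
\tfrac13<\cos1.2\le\cos\alpha=\langle\dot\br,\btau\rangle=\dot s+(d-b)\langle\dot\bn,\btau\rangle\le\dot s+|\dot s| ,
\]
because $|d-b|\le10$ and $\|\dot\bn\|\le|\dot s|/10$. Hence $\dot s>1/6$.

Suppose that $t_1+6P_i\in J$. By this time, $\bp(s)$ has run over the whole of $C_i$. In particular, it has passed a point $\bp_\ast$ of $C_i$ nearest to $\bt(t_0)$. At that moment, $\|\br-\bt(t_0)\|=m(t_0)+b-d$ by Lemma~\ref{lem.gap}(i). The target has moved by at most $7\varepsilon P_i$, and so
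\[
Y\le b-d+F(d)+14\varepsilon P_i .
\]
Here $b-d+F(d)\le0$, since $F(d)\le-2(b-d)$ for $d\le b$. Thus $Y<1$, contrary to Lemma~\ref{lem.floor}.

So the AM ends, and $t_e-t_0\le3+6P_i+3\le7P_i$. At $t_e$, the vehicle is in the outer collar of $C_i$ and hence in $\Omega$. By Lemmas~\ref{lem.wall}(ii) and~\ref{lem.hop}, $\beta\equiv0$ on $[t_e-5/4,t_e]$.

(iv) On this last interval $\dot Q=-1$, and so $Q(t_0)-Q(t_e)\ge5/4$. Since $V=h$ at both $t_0$ and $t_e$, it remains to use \eqref{eq.drift} and \eqref{eq.eps}.
\end{proof}

\section{Proof of Theorem~\ref{th.main}}
\subsection{Safety and the Time Bound}
Suppose that $\beta(0)\ne0$. In mode $\mathfrak A$, we have $\dot\beta=h^{-1}\sin\beta-u$. Since $L>2$ and sliding over r.1) is excluded, the vehicle starts to turn over a unit circle. Let the turn be to the left, so that $\beta\in(0,\pi)$; the other case is symmetric. By \eqref{eq.far}, the circle lies in $\Omega$ and the target lies outside it. The squared distance from the target to its center is $h^2-2h\sin\beta+1>1$. Hence $h^{-1}\sin\beta<1/2$ and $\dot\beta<-1/2$. So $\beta$ vanishes within $2\pi$ time units, and then $h\le L+2$.

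While $d>b$, the angle $\beta$ cannot leave zero, since $|\beta|$ decreases whenever it is small and nonzero. So an MT begins, during which $\dot h=-1$. It ends at the target or on a fence. In the second case an AM follows, after which the vehicle is again in an MT by Proposition~\ref{prop.am}. Each AM lasts at least $3$ time units, so the AM's cannot accumulate. Thus $d>a$ at all times, and $V$ does not increase after the first turn.

After that turn, the total time spent outside the AM's is therefore at most $L+2$. Let $m_i$ be the distance from $\bt$ to $C_i$. By Lemma~\ref{lem.gap}(ii), any AM on $C_i$ starts with $h\in[m_i+13,m_i+\Delta_i]$. By Proposition~\ref{prop.am}(iv), these starting values differ by at least $5/4$. So there are at most $\frac45\Delta_i$ such AM's, and each lasts at most $7P_i$. The motion therefore reaches the target by the time
\[
2\pi+L+2+\frac{28}5\sum_iP_i\Delta_i ,
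\]
which gives \eqref{eq.time}.

\subsection{Existence of a Motion}
For $d>0$ and $\br\ne\bt$, the differential inclusion that defines the solutions is bounded and upper semicontinuous, with nonempty compact convex values. So solutions exist and can be continued as long as they stay away from the boundary of this domain \cite[\S7]{Fil88}.

After the first turn, we follow an arbitrary solution until it reaches the target or first meets the closure $E$ of the set of repulsive states. Up to this time it is a motion. Lemmas~\ref{lem.it}--\ref{lem.wall} apply to this truncated motion if $J$ is cut at the last time when $d\le b$. They show that $d>a$, that $|\beta|\le\pi/2$ whenever $d\ge b$, and that $d=b$, $\alpha=\pi$ can occur only with $\beta=0$. Hence $E$ can be met only in the states
\[
d=b,\ \alpha=\pi,\ \beta=0\qquad\text{or}\qquad d=b,\ \alpha=0,\ \beta=-\pi/2 .
\]
From either state, we apply $u\equiv-1$ for one time unit. In the first case, $d<b$ and $S<0$ during this turn, by the last paragraph of the proof of Lemma~\ref{lem.it}. In the second case, $d>b$ and $-\pi/2<\beta<0$ by \eqref{eq.kin}. So the turn obeys \eqref{eq.law} and ends outside $E$. Then we repeat the procedure. Each round takes at least one time unit, so the result is a motion that is continued until the target is reached. This completes the proof of Theorem~\ref{th.main}. \qed

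\begin{remark}
The proof also limits the approach to the safety margin. Near $C_i$, we have $h\le m_i+\Delta_i+10$, and so $F(d)\ge-\Delta_i-10$ by Lemma~\ref{lem.floor}. For the quadratic gain from Section~\ref{sec.setup}, $F(d)=20-200/(d-a)$ in mode $\mathfrak B$. In the original units, this gives $d-\dsafe\ge200R^2/(\Delta_i+30R)$.
\end{remark}

\section{Proofs of Theorem~\ref{th.move} and Remark~\ref{rem.sharp}}
\begin{proof}[Proof of Theorem~\ref{th.move}]
We may assume that $L>11$, and we consider the motion while $h>11$. By (b), in mode $\mathfrak A$ the angle $|\beta|$ decreases at a rate of at least $0.9$ until it vanishes, and then stays at zero. So the first turn lasts less than $3.5$ time units. It follows a unit circle in $\Omega$ and ends with $h\le L+3$. After this, MT's and AM's alternate as in the previous section, and $d>a$ by Proposition~\ref{prop.am}.

In an MT, $\dot h\le-1+2\varepsilon$. Each AM lasts at most $7P$ and reduces $h$ by at least $3/4$. So at any time $t\ge3.5$ outside the AM's,
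\[
11<h(t)\le L+3-\frac{3}{28P}\,(t-3.5),
\]
whence $t<10PL$. Every AM ends, and $h\ge12$ during it. So $h$ falls to $11$ by the time $10PL$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem.sharp}]
Let $a=10$ and $b=20$, and let $D$ be a half-circle of radius $\rho\ge10^4$ centered at the steady target. Then $d_\star(D)=\rho$. There is one fence, with $P=2\pi(\rho+20)$ and $m=\rho-20$. We put $\varepsilon:=100/\rho<700/P$. The vehicle starts on the axis of symmetry, behind the obstacle, and is headed to the target. It meets the fence at a time $t_0$ with $V=\rho+20$.

Let $\be$ be the true direction to the target rotated counterclockwise through an angle $\eta(t)$. This error is zero until $t_0+2$ and rises linearly to $\varepsilon$ in one time unit. It stays at $\varepsilon$ for $\rho$ time units, and returns linearly to zero in one more. Conditions (a) and (b) are then satisfied.

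On $[t_0,t_0+\rho+4]$, the vehicle remains behind the half-circle, where the true direction to the target is $-\bn$. Hence
\[
S=-\sin\alpha+k\sin(\eta-\alpha).
\]
The right turn starts with $\alpha=\pi/2$ and ends with $\alpha=0$ before $t_0+2$. By Lemma~\ref{lem.slide}, the vehicle then slides over $S=0$ as long as $d<b$. On the above interval, $S=0$ implies $0\le\alpha\le\eta/2$. So $\dot d\le0$ and
\[
\dot V=-\sin\alpha-\sin(\eta-\alpha)\le-\sin(\eta/2).
\]
Thus $V$ drops by at least $\rho\sin(\varepsilon/2)>40$ and becomes less than $m$. From then on the bearing is exact, and sliding keeps $V$ constant. Since $d=b$ would imply $V=h\ge m$, the vehicle never leaves mode $\mathfrak B$.
\end{proof}

\end{document}
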